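\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title[Linear systems with almost periodic costs]{Asymptotic analysis for linear control systems\\ with almost periodic costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A periodic problem in the calculus of variations has a critical constant because it descends to a torus. A linear drift $Ax$ destroys this symmetry, and a periodic cost provides no attractor in its place. We show that the critical constant still exists for every controllable linear system and every Lagrangian which is almost periodic in the state and uniformly convex, with quadratic growth, in the control. Time averages and Abel means converge locally uniformly to the same number: the least critical value in a family of averaged problems, indexed by invariant subspaces of $A$. Next, we consider mechanical Lagrangians with sufficiently regular potentials and hyperbolic matrices with simple unstable eigenvalues. Under a condition of Brjuno type, we prove that the remainders are locally bounded and obtain correctors. Finally, an explicit formula for a family of planar saddles shows that the condition is sharp for that family, and that the critical constant can be discontinuous at every rational slope of the unstable line.
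\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Results on the long-time average of solutions to Hamilton-Jacobi equations on $\R^d$ usually draw their compactness from one of two sources. The first is invariance under translations, as in the periodic theory of \cite{LPV} and its almost periodic extension \cite{Is}. The second is confinement of the optimal trajectories, produced by the drift, as in \cite{FIL}, or by the cost. Cannarsa and Mendico \cite{CM} followed the latter route for noncoercive Hamiltonians. They constructed the critical constant for controllable systems whose Lagrangian attains its minimum at an equilibrium and stays above this minimum, by a fixed amount, outside a compact set. Their examples include all linear systems
\begin{equation}\label{eq:sys}
\dot\gamma(t)=A\gamma(t)+Bu(t)
\end{equation}
which satisfy Kalman's rank condition.

In this paper we ask what happens to these linear examples if the well in the cost is replaced by a periodic landscape. Then both sources of compactness are lost. The cost does not confine and, for $A\neq0$, the drift is not periodic. Optimal trajectories may leave every compact set at exponential speed. To our knowledge, it was not known whether a critical constant exists in this situation.

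The first part of the paper gives a positive answer, with no restriction on the spectrum of $A$. Let $L(x,u)$ be almost periodic in $x$ and uniformly convex, with quadratic growth, in $u$. Set
\begin{equation}\label{eq:values}
V_T(x)=\inf\int_0^TL(\gamma,u)\,dt,\qquad v_\lambda(x)=\inf\int_0^\infty e^{-\lambda t}L(\gamma,u)\,dt,
\end{equation}
where the infima run over the solutions of \eqref{eq:sys} with $\gamma(0)=x$. Under Kalman's condition we prove that, locally uniformly in $x$,
\begin{equation}\label{eq:intro}
\lim_{T\to\infty}\frac1TV_T(x)=\lim_{\lambda\downarrow0}\lambda v_\lambda(x)=\min_{W\in\W}\beta(W)=:\alpha(L)
\end{equation}
(Theorem \ref{thm:main}). Here $\W$ consists of the $A$-invariant subspaces of $A(E^{cu})$, where $E^{cu}$ is the center-unstable space of $A$. The number $\beta(W)$ is obtained by averaging the Legendre transform of $L$ along $W$ and then minimizing the mean cost over trajectories whose drift is bounded modulo $W$. Thus, by escaping to infinity along $W$, the controller erases the frequencies of the cost which are not orthogonal to $W$. Formula \eqref{eq:intro} says that nothing else can be gained at infinity.

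The second part concerns the remainders $V_T-\alpha(L)T$ and $v_\lambda-\alpha(L)/\lambda$. We take $L=\frac12|u|^2+g(x)$, where $g$ and $Dg$ have absolutely convergent Fourier series, and a hyperbolic matrix $A$ with simple unstable eigenvalues. We show that the remainders are locally bounded if
\[
\sum_k|\hat g_k|\log^+\frac1{\delta(k)}<\infty,
\]
where $\delta(k)$ is the length of the shortest nonzero projection of the frequency $k$ onto a real unstable eigenspace (Theorem \ref{thm:corr}). The limit points of $v_\lambda-\alpha(L)/\lambda$ then solve the ergodic Hamilton-Jacobi equation. For almost every $A$, this applies to all smooth periodic potentials.

The arithmetic condition is not due to the method. For a planar saddle whose unstable line has slope $\theta$, we compute $V_T$ up to a bounded error for a class of periodic potentials (Theorem \ref{thm:saddle}). It follows that, for $\theta$ irrational and $\nu>3$, the remainders are locally bounded for all periodic $g$ with $\hat g_k=O(|k|^{-\nu})$ if and only if
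\[
\sum_n\frac{\log q_{n+1}}{q_n^{\nu}}<\infty,
\]
where $q_n$ are the denominators of the convergents of $\theta$. With exponent $1$ this would be Brjuno's series \cite{Br}. We also find a fixed analytic potential for which $\alpha(L)$ vanishes at every irrational $\theta$ and is negative at every rational one.

Let us compare these results with the closest ones we know.
\begin{enumerate}
\item For $A=0$ and $B=I$, the existence of the critical constant is contained in \cite{LPV,Is}, where more general coercive Hamiltonians are allowed. The case $A=-aI$ with $a>0$ is studied in \cite{FIL}, with finer conclusions. In both cases $\W=\{\{0\}\}$, so no averaging occurs.
\item In \cite{CM} the optimal trajectories are bounded and $\alpha(L)=\min L$, whatever the dynamics. Here $\alpha(L)$ depends on $A$ and can be smaller than the mean cost of every bounded trajectory.
\item Systems with drift are also treated in \cite{AL}, on compact manifolds, and in \cite{CaM}, for controlled acceleration with a cost which is periodic in the position and coercive in the velocity. We assume no coercivity in any state variable.
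\item Averaging along a fast flow is classical when the speed is a prescribed large parameter, see for instance \cite{BP,IK}. The influence of resonances on noncoercive ergodic problems on tori is known from \cite{ArL,Ca}. In our problem there is no such parameter. The controller decides which frequencies are fast and may change this choice at any time.
\end{enumerate}

Sections \ref{sec:prel} and \ref{sec:set} contain the preliminaries and the assumptions. In Section \ref{sec:tools} we prove two lemmas on the modification of trajectories, from which \eqref{eq:intro} is derived in Section \ref{sec:main}. Correctors are constructed in Section \ref{sec:hyp}, and Section \ref{sec:saddle} treats planar saddles.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
\begin{itemize}
\item $\overline B_R$ is the closed ball of radius $R$ centered at $0$, a star denotes transposition, and $a\wedge b=\min\{a,b\}$. We agree that $\min\emptyset=\infty$ and $\log^+(1/0)=\infty$.
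\item For $F:\R^d\times\R^m\to\R$ we set $\|F\|_*=\sup_{x,u}|F(x,u)|/(1+|u|^2)$. A vector $z\in\R^d$ is an \emph{$\eps$-period} of $F$ if $\|F(\cdot+z,\cdot)-F\|_*\le\eps$.
\item A subset $P$ of a subspace $Z$ is \emph{relatively dense} in $Z$ if $\sup_{z\in Z}\dist(z,P)<\infty$.
\item $C$ and $c$ denote positive constants which depend only on $A$, $B$ and $L$. Further dependence is shown by subscripts or stated in words.
\end{itemize}

\subsection{Linear control systems}
Let $A$ and $B$ be real $d\times d$ and $d\times m$ matrices. A \emph{pair} is a solution $(\gamma,u)$ of \eqref{eq:sys} on a closed interval, with $u$ locally square integrable. Its \emph{energy} on $I$ is $\int_I|u|^2dt$. Kalman's condition reads
\begin{itemize}
\item[\textbf{(K)}] $\operatorname{rank}[B,AB,\dots,A^{d-1}B]=d$.
\end{itemize}
It is equivalent to the invertibility of $Q=\int_0^1e^{tA}BB^\star e^{tA^\star}dt$, see \cite{Za}. The control $u^z(t)=B^\star e^{(1-t)A^\star}Q^{-1}z$ is linear in $z$, and
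\begin{equation}\label{eq:steer}
u^z\text{ steers any $x$ to $e^Ax+z$ in unit time},\qquad\|u^z\|_\infty\le C|z|.
\end{equation}

We write $\R^d=E^s\oplus E^{cu}$ for the spectral splitting associated with the eigenvalues of negative and nonnegative real part, and $\pi$ for the projection onto $E^s$ along $E^{cu}$.

\subsection{Oscillatory integrals}
The speed at which a frequency $k\in\R^d$ oscillates along the free motion from $x$ is measured by the seminorm
\[
|x|_k=\max_{1\le j\le d}|\ip k{A^jx}|.
\]
By the Cayley-Hamilton theorem, $|Ax|_k\le C|x|_k$ with $C$ independent of $k$. Hence the kernel of $|\cdot|_k$ is $A$-invariant, and
\begin{equation}\label{eq:semi}
e^{-C|t|}|x|_k\le|e^{tA}x|_k\le e^{C|t|}|x|_k.
\end{equation}
Moreover,
\begin{equation}\label{eq:stay}
w\in E^{cu},\ |w|_k\ne0\quad\Longrightarrow\quad\inf_{t\ge0}|e^{tA}w|_k>0.
\end{equation}
Indeed, $|\cdot|_k$ is a norm on the quotient of $E^{cu}$ by its kernel. In a complex Jordan basis of this quotient, one coordinate of $e^{tA}w$ equals $ae^{\zeta t}$ with $a\neq0$ and $\operatorname{Re}\zeta\ge0$.

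We recall van der Corput's lemma \cite[Chapter VIII]{St}: if $\phi$ is real and smooth, $j\ge2$, and $|\phi^{(j)}|\ge\Lambda$ on an interval $I$, then $|\int_Ie^{\ii\phi}dt|\le C_j\Lambda^{-1/j}$.

\begin{lemma}\label{lem:osc}
For all $k,x\in\R^d$ with $|x|_k>0$, all absolutely continuous $\eta:[0,1]\to\R^d$, and all intervals $I\subset[0,1]$,
\[
\Big|\int_Ie^{\ii\ip k{e^{tA}x+\eta(t)}}dt\Big|\le C\big(1+|k|\,\|\dot\eta\|_1\big)|x|_k^{-1/d}.
\]
\end{lemma}
\begin{proof}
We may suppose that $\Lambda:=|x|_k\ge1$ and, after an integration by parts, that $\eta=0$. Let $\phi(t)=\ip k{e^{tA}x}$. By \eqref{eq:semi}, on $[0,1]$ we have
\[
\max_{1\le j\le d}|\phi^{(j)}|\ge c\Lambda,\qquad\max_{1\le j\le d+1}|\phi^{(j)}|\le C\Lambda.
\]
So $I$ splits into at most $C$ intervals, on each of which $|\phi^{(j)}|\ge c\Lambda/2$ for some $1\le j\le d$. If $j\ge2$ we apply van der Corput's lemma. If $j=1$, integration by parts and $|\phi''|\le C\Lambda$ give the bound $C/\Lambda$.
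\end{proof}

\section{Settings and assumptions}\label{sec:set}

We consider continuous Lagrangians $L:\R^d\times\R^m\to\R$ with the following properties.
\begin{itemize}
\item[\textbf{(L1)}] For some $\ell\ge1$, the function $L(x,u)-|u|^2/(2\ell)$ is convex in $u$ and
\[
\frac{|u|^2}{4\ell}-\ell\le L(x,u)\le\ell(1+|u|^2).
\]
\item[\textbf{(L2)}] $L$ is almost periodic in $x$: for every $\eps>0$, the set of its $\eps$-periods contains a neighborhood of $0$ and is relatively dense in $\R^d$.
\end{itemize}
For instance, \textbf{(L2)} holds if $L$ is periodic in $x$ and $|D_xL|\le\ell(1+|u|^2)$. We set
\[
h(x,q)=\sup_{u\in\R^m}\{\ip qu-L(x,u)\},\qquad H(x,p)=-\ip p{Ax}+h(x,-B^\star p),
\]
so that $H$ is the Hamiltonian of the problems \eqref{eq:values}. By convex duality, \textbf{(L1)} is equivalent to
\begin{equation}\label{eq:h}
h\text{ and }\tfrac\ell2|q|^2-h\text{ are convex in }q,\qquad\frac{|q|^2}{4\ell}-\ell\le h\le\ell(1+|q|^2).
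\end{equation}
In particular $h$ is $C^1$ in $q$. If $u=D_qh(x,q)$, then $1+|u|$ and $1+|q|$ are comparable. Therefore, for two Lagrangians satisfying \textbf{(L1)} with the same $\ell$,
\begin{equation}\label{eq:dual}
C_\ell^{-1}\|h-\tilde h\|_*\le\|L-\tilde L\|_*\le C_\ell\|h-\tilde h\|_*,
\end{equation}
where $C_\ell$ depends only on $\ell$. Applying this to translates of $L$, we see that $h$ is almost periodic too.

We say that $L$ is \emph{of finite type} if
\begin{equation}\label{eq:finite}
h(x,q)=\sum_{k\in K}h_k(q)e^{\ii\ip kx}
\end{equation}
for a finite set $K\subset\R^d$. In this case $|h_k(q)|\le\ell(1+|q|^2)$. We need two classical facts about almost periodic functions with values in a Banach space \cite[Chapter 1]{Pa}. First, such a function is a uniform limit of its Bochner-Fej\'er polynomials, which are means of its translates against nonnegative kernels of mean one. Since \eqref{eq:h} is preserved by such means, $L$ is a $\|\cdot\|_*$-limit of Lagrangians of finite type with the same $\ell$. Second, the $\eps$-periods lying in any given subspace are relatively dense in that subspace.

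\begin{definition}[\textbf{Averaged Lagrangians}]
For a subspace $W\subset\R^d$, let $h_W(x,q)$ be the limit as $r\to\infty$ of the mean of $h(x+w,q)$ over $w\in W\cap\overline B_r$. We set
\[
L_W(x,u)=\sup_{q\in\R^m}\{\ip qu-h_W(x,q)\}.
\]
\end{definition}

For $L$ of finite type, $h_W$ is obtained by keeping in \eqref{eq:finite} only the terms with $k\in W^\perp$. In general the limit exists by approximation, and $\|h_W-\tilde h_W\|_*\le\|h-\tilde h\|_*$. Hence $L_W$ satisfies \textbf{(L1)}, with the same $\ell$, and \textbf{(L2)}. It is invariant under translations by $W$. If $L=\frac12|u|^2+g(x)$, then $L_W=\frac12|u|^2+g_W(x)$, where $g_W$ is the mean of $g$ along $W$.

\begin{definition}[\textbf{Critical values at infinity}]
Let $\W$ be the family of $A$-invariant subspaces of $A(E^{cu})$, including $\{0\}$. For $W\in\W$, a pair on $[0,\infty)$ is \emph{$W$-confined} if
\[
\sup_{t\ge0}\Big(\dist(A\gamma(t),W)+\int_t^{t+1}|u|^2ds\Big)<\infty.
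\]
We set
\[
\beta(W)=\inf_{W\text{-confined}}\ \limsup_{T\to\infty}\frac1T\int_0^TL_W(\gamma,u)\,dt,\qquad\alpha(L)=\inf_{W\in\W}\beta(W).
\]
\end{definition}

\begin{lemma}\label{lem:stab}
Assume \textbf{(L1)} and \textbf{(L2)}.
\begin{itemize}
\item[($i$)] If $L$ is replaced by another such Lagrangian $\tilde L$ with the same $\ell$, then each of $V_T(x)/T$, $\lambda v_\lambda(x)$ and $\beta(W)$ changes by at most $C_\ell\|L-\tilde L\|_*$.
\item[($ii$)] The infimum defining $\alpha(L)$ is attained.
\end{itemize}
\end{lemma}
\begin{proof}
Since $1+|u|^2\le4\ell(L+2\ell)$, we have
\begin{equation}\label{eq:comp}
\tilde L+2\ell\le\big(1+4\ell\|L-\tilde L\|_*\big)(L+2\ell).
\end{equation}
The null control shows that the three quantities lie in $[-\ell,\ell]$. So ($i$) follows from \eqref{eq:comp}, applied to $L,\tilde L$ and, using \eqref{eq:dual}, to $L_W,\tilde L_W$.

For ($ii$), let $W_n$ be a minimizing sequence, and let $\Sigma$ be the countable set of frequencies occurring in a sequence of approximations of finite type. Along a subsequence, each $k\in\Sigma$ is either orthogonal to $W_n$ for all large $n$, or orthogonal to only finitely many $W_n$. Let $S$ be the set of frequencies of the first kind. As the span of $S$ has finite dimension, $S\perp W_n$ for all $n\ge n_0$. Then $W=\sum_{n\ge n_0}W_n$ belongs to $\W$ and $\Sigma\cap W^\perp=S$. Consequently $\|L_{W_n}-L_W\|_*\to0$. For $n\geq n_0$ every $W_n$-confined pair is $W$-confined, so \eqref{eq:comp} gives $\beta(W)\le\lim_n\beta(W_n)$.
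\end{proof}

\begin{example}
\textbf{Controlled harmonic oscillator.} For the scalar equation $\ddot y+y=u$, the only elements of $\W$ are $\{0\}$ and $\R^2$. The number $\beta(\R^2)$ is the mean value of $x\mapsto\min_uL(x,u)$.

\textbf{Control of acceleration.} For $\ddot y=u$ in $\R^n$, the family $\W$ consists of all subspaces of the position space $\R^n\times\{0\}$.

\textbf{Almost periodic forces.} If $F:\R^d\to\R^m$ is almost periodic, the system $\dot\gamma=A\gamma+B(F(\gamma)+u)$ reduces to \eqref{eq:sys} with Lagrangian $L(x,u-F(x))$, which again satisfies \textbf{(L1)} and \textbf{(L2)}. This covers the controlled pendulum.
\end{example}

\section{Averaging and closing of trajectories}\label{sec:tools}

We first show that $L$ and $L_W$ can be exchanged wherever all the frequencies not orthogonal to $W$ are fast.

\begin{lemma}[\textbf{Averaging}]\label{lem:av}
Assume \textbf{(K)} and \textbf{(L1)}, with $L$ of finite type. For any $\eps,M>0$ there is $r=r(\eps,M)$ with the following property. Let $W\in\W$, and let $(\gamma,u)$ be a pair on $[0,1]$ with energy at most $M$ such that
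\[
|\gamma(0)|_k\ge r\qquad\forall\,k\in K\setminus W^\perp.
\]
Let $(L_1,L_2)$ be either $(L,L_W)$ or $(L_W,L)$. Then some pair $(\tilde\gamma,\tilde u)$ on $[0,1]$, with the same endpoints as $\gamma$, satisfies
\[
\int_0^1L_2(\tilde\gamma,\tilde u)\,dt\le\int_0^1L_1(\gamma,u)\,dt+\eps.
\]
\end{lemma}
\begin{proof}
Let $h^1,h^2$ be the Legendre transforms of $L_1,L_2$. We have $\gamma(t)=e^{tA}\gamma(0)+\eta(t)$ with $\|\dot\eta\|_1\le C_M$. By Lemma \ref{lem:osc}, for every interval $I\subset[0,1]$ and every $q$,
\begin{equation}\label{eq:hh}
\Big|\int_I(h^1-h^2)(\gamma(t),q)\,dt\Big|\le C_Mr^{-1/d}(1+|q|^2).
\end{equation}
Divide $[0,1]$ into $n$ equal intervals $I_j$, and let $q_j$ maximize
\[
q\longmapsto\int_{I_j}\big(\ip q{u(t)}-h^2(\gamma(t),q)\big)\,dt.
\]
Comparison with $q=0$ gives $|q_j|\le C(1+n|\int_{I_j}u\,dt|)$, whence $\sum_j|q_j|^2\le C_Mn$. Set $v(t)=D_qh^2(\gamma(t),q_j)$ on $I_j$. Then $\|v\|_2\le C_M$, and the maximality of $q_j$ gives $\int_{I_j}v\,dt=\int_{I_j}u\,dt$. Thus
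\begin{align*}
\int_{I_j}L_2(\gamma,v)\,dt&=\int_{I_j}\big(\ip{q_j}u-h^2(\gamma,q_j)\big)\,dt\\
&\le\int_{I_j}L_1(\gamma,u)\,dt+\int_{I_j}(h^1-h^2)(\gamma,q_j)\,dt.
\end{align*}
By \eqref{eq:hh}, the last integrals add up to at most $C_Mnr^{-1/d}$.

It remains to turn $(\gamma,v)$ into a pair. The function $t\mapsto\int_0^t(v-u)\,ds$ vanishes at the points $j/n$, so it is bounded by $C_Mn^{-1/2}$. Integrating by parts in Duhamel's formula, we find that the trajectory issued from $\gamma(0)$ with control $v$ stays within $C_Mn^{-1/2}$ of $\gamma$. Adding to $v$ a control given by \eqref{eq:steer}, we obtain a pair $(\tilde\gamma,\tilde u)$ with the endpoints of $\gamma$ and
\[
\|\tilde\gamma-\gamma\|_\infty+\|\tilde u-v\|_\infty\le C_Mn^{-1/2}.
\]
By \eqref{eq:dual}, \eqref{eq:finite} and convexity,
\[
|L_2(x,a)-L_2(y,b)|\le C(1+|a|^2)|x-y|+C(1+|a|+|b|)|a-b|.
\]
So the total error is at most $C_M(n^{-1/2}+nr^{-1/d})$. We choose $n$ first and then $r$.
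\end{proof}

The next lemma adapts the idea, used in \cite[Section 5]{CM}, of closing a trajectory and repeating it. Here the endpoints may be far apart, and we close the trajectory only up to an almost period. We use the following observation: if $W\in\W$ and $Az\in W$, then $e^{tA}z-z\in W$, so that
\begin{equation}\label{eq:shift}
L_W(x+e^{tA}z,u)=L_W(x+z,u).
\end{equation}

\begin{lemma}[\textbf{Closing}]\label{lem:close}
Assume \textbf{(K)}, \textbf{(L1)} and \textbf{(L2)}. Let $W\in\W$ and $R,\eps>0$. Every pair on an interval $[0,T]$ such that $A\gamma(0)$ and $A\gamma(T)$ lie within distance $R$ of $W$ satisfies
\[
\int_0^TL_W(\gamma,u)\,dt\ge(\beta(W)-\eps)T-C_{W,R,\eps}.
\]
If $A$ is invertible, this also holds for $\eps=0$.
\end{lemma}
\begin{proof}
Call the integral $\mathcal I$. We may suppose $\mathcal I\le\ell T$, so that $\int_0^T(1+|u|^2)dt\le C_0T$ with $C_0$ depending only on $\ell$. The subspace $Z=\{z:Az\in W\}$ is $A$-invariant, and both endpoints of $\gamma$ lie within distance $R'=C_WR$ of $Z$. Let $P$ be the set of $(\eps/C_0)$-periods of $L_W$ in $Z$. It is relatively dense in $Z$. If $A$ is invertible, then $P=Z=W$ even for $\eps=0$.

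For $z\in P$ set $\gamma_z(t)=\gamma(t)+e^{tA}z$. By \eqref{eq:shift}, the pair $(\gamma_z,u)$ has $L_W$-cost at most $\mathcal I+\eps T$. Its final point $y$ lies within distance $R'$ of $Z$. Hence $\dist(e^Ay-\gamma(0),Z)\le CR'$, and there is $z'\in P$ such that
\[
|\gamma(0)+z'-e^Ay|\le C_{W,R,\eps}.
\]
By \eqref{eq:steer} we can go from $y$ to $\gamma_{z'}(0)$ in unit time with a control bounded by $C_{W,R,\eps}$. We then follow $\gamma_{z'}$ and iterate. The resulting pair on $[0,\infty)$ stays at bounded distance from $Z$ and has bounded energy on unit intervals, so it is $W$-confined. Therefore
\[
(T+1)\beta(W)\le\mathcal I+\eps T+C_{W,R,\eps}.\qedhere
\]
\end{proof}

\section{Long-time average and critical constant}\label{sec:main}

We estimate the mean cost from above and from below for Lagrangians of finite type. For the upper bound, we push a confined trajectory to infinity along $W$. A single push may be undone by the control during part of the time, so we use several pushes and show that at each time most of them work.

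\begin{proposition}\label{prop:up}
Assume \textbf{(K)} and \textbf{(L1)}, with $L$ of finite type, and let $R,\eps>0$. For every $x\in\overline B_R$ there are finitely many pairs $(\gamma^j,u^j)$, $1\le j\le J$, defined on $[0,\infty)$ and starting at $x$, such that
\[
\frac1J\sum_{j=1}^J\int_0^TL(\gamma^j,u^j)\,dt\le(\alpha(L)+4\eps)T+C_{R,\eps}\qquad\forall\,T\ge0.
\]
\end{proposition}
\begin{proof}
Choose $W\in\W$ with $\beta(W)=\alpha(L)$, and a $W$-confined pair such that
\[
\int_0^TL_W(\gamma,u)\,dt\le(\alpha(L)+\eps)T+C_\eps\qquad\forall\,T\ge0.
\]
Let $M$ bound its energy on unit intervals, let $r=r(\eps,M)$, and set $K'=K\setminus W^\perp$. Since $W\subset A(E^{cu})$ and $K'$ is finite, there is $w\in E^{cu}$ with $Aw\in W$ and $\ip k{Aw}\ne0$ for all $k\in K'$. By \eqref{eq:stay}, there is $\kappa>0$ such that $|e^{tA}w|_k\ge\kappa$ for all $t\ge0$ and $k\in K'$.

Fix a positive integer $J\ge2\ell(1+M)\#K/\eps$. Choose real numbers $s_1,\dots,s_J$, at mutual distance at least $2r/\kappa$, such that each $s_jw$ is an $\eps/(1+M)$-period of $L_W$. Set
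\[
\gamma_j(t)=\gamma(t)+s_je^{tA}w.
\]
For an integer $n\ge0$ and $k\in K'$, the triangle inequality shows that $|\gamma_j(n)|_k<r$ for at most one $j$. So, for each $n$, Lemma \ref{lem:av} applies to $(\gamma_j,u)$ on $[n,n+1]$ for all but at most $\#K$ values of $j$.

Whenever it applies, we replace this piece by one with the same endpoints and with $L$-cost at most
\[
\int_n^{n+1}L_W(\gamma_j,u)\,dt+\eps\le\int_n^{n+1}L_W(\gamma,u)\,dt+2\eps,
\]
where we used \eqref{eq:shift}. The other pieces are left unchanged. Their $L$-cost exceeds $\int_n^{n+1}L_W(\gamma,u)\,dt$ by at most $2\ell(1+M)$. By the choice of $J$, the $L$-cost on $[n,n+1]$, averaged over $j$, is at most $\int_n^{n+1}L_W(\gamma,u)\,dt+3\eps$.

Finally, we precede the $j$-th pair by a transfer from $x$ to $\gamma_j(0)$ in unit time. Summing over $n$ proves the claim for integer $T$. The general case follows because $L\ge-\ell$.
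\end{proof}

For the lower bound we must handle arbitrary trajectories, along which a frequency may be neither fast nor slow. The pigeonhole principle provides a range of speeds which is rarely visited.

\begin{proposition}\label{prop:low}
Assume \textbf{(K)} and \textbf{(L1)}, with $L$ of finite type. For $R>0$ and $0<\eps<1$,
\[
V_T(x)\ge(\alpha(L)-C\eps)T-C_{R,\eps}\qquad\forall\,x\in\overline B_R,\ T\ge0.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: subspaces.} For $S\subset K$, let $\rho_S(x)$ be the largest of the numbers $|\pi x|$ and $|x|_k$, $k\in S$. The kernel $Z_S$ of the seminorm $\rho_S$ is an invariant subspace of $E^{cu}$. Hence $W_S:=A(Z_S)\in\W$, and
\begin{equation}\label{eq:WS}
S\subset W_S^\perp,\qquad\dist(Ax,W_S)\le C\rho_S(x).
\end{equation}
The inequality holds because its left side is a seminorm which vanishes on $Z_S$.

\emph{Step 2: scales.} Fix an integer $J\ge1/\eps$ and set $R_1=1/\eps$. We define $N_j$ and $R_{j+1}$ recursively for $1\le j\le J$. By \eqref{eq:WS} and Lemma \ref{lem:close}, there is a positive integer $N_j$ such that, for all $S\subset K$ and all pairs on $[0,N_j]$,
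\begin{equation}\label{eq:s1}
\rho_S(\gamma(0)),\,\rho_S(\gamma(N_j))\le R_j\ \Longrightarrow\ \int_0^{N_j}L_{W_S}(\gamma,u)\,dt\ge(\alpha(L)-\eps)N_j.
\end{equation}
For pairs on $[0,N_j]$ with energy at most $N_j/\eps$, the difference $\gamma(t)-e^{tA}\gamma(0)$ is uniformly bounded. By \eqref{eq:semi} we can therefore choose $R_{j+1}>R_j$ so large that, for all such pairs and all $k\in K$,
\begin{align}
|\gamma(0)|_k\le R_j\ &\Longrightarrow\ |\gamma(N_j)|_k\le R_{j+1},\label{eq:s2}\\
|\gamma(0)|_k>R_{j+1}\ &\Longrightarrow\ |\gamma(t)|_k\ge r(\eps,N_j/\eps)\quad\forall\,t\in[0,N_j].\label{eq:s3}
\end{align}

\emph{Step 3: good windows.} Let $T\ge\max\{R,N_1,\dots,N_J\}$ be an integer. Let $(\gamma,u)$ be a pair on $[0,T]$ which starts in $\overline B_R$ and has cost at most $\ell T$. Only such pairs matter for $V_T$. By \textbf{(L1)} and the exponential decay of $e^{tA}\pi$,
\begin{equation}\label{eq:apriori}
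\int_0^T|u|^2dt\le CT,\qquad\sum_{n=0}^T|\pi\gamma(n)|\le C\Big(R+\int_0^T|u|\,dt\Big)\le CT.
\end{equation}
The intervals $(R_j,R_{j+1}]$ are disjoint. So there is $j\le J$ for which at most $(T+1)\#K/J$ integers $n\in[0,T]$ satisfy
\[
|\gamma(n)|_k\in(R_j,R_{j+1}]\quad\text{for some }k\in K.
\]
We call these integers \emph{exceptional}, together with those for which $|\pi\gamma(n)|>R_1$. By \eqref{eq:apriori}, there are at most $C\eps T$ exceptional integers.

Put $N=N_j$. A window $[n,n+N]\subset[0,T]$, with $n$ an integer, is \emph{good} if its endpoints are not exceptional and its energy is at most $N/\eps$. The energies of all windows add up to at most $CNT$. Hence at least $T-N-C\eps T$ windows are good.

\emph{Step 4: the cost of a good window.} Given a good window, let
\[
S=\{k\in K:|\gamma(n)|_k\le R_j\}.
\]
Since $n$ and $n+N$ are not exceptional, \eqref{eq:s2} shows that $\rho_S\le R_j$ at both endpoints. If $k\in K\setminus W_S^\perp$, then $k\notin S$ by \eqref{eq:WS}, and so $|\gamma(n)|_k>R_{j+1}$. By \eqref{eq:s3}, Lemma \ref{lem:av} applies on each of the $N$ unit intervals of the window, with $(L_1,L_2)=(L,L_{W_S})$. Applying \eqref{eq:s1} to the modified pair, we obtain
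\[
\int_n^{n+N}L(\gamma,u)\,dt\ge(\alpha(L)-2\eps)N.
\]

Almost every time belongs to at most $N$ windows, and $L+\ell\ge0$. Summing over the good windows gives
\[
\int_0^T\big(L(\gamma,u)+\ell\big)\,dt\ge(T-N-C\eps T)\,(\alpha(L)+\ell-2\eps)^+.
\]
As $N\le\max_jN_j$, this is the desired estimate for large integers $T$. The bound $L\ge-\ell$ extends it to all $T\ge0$.
\end{proof}

\begin{theorem}[\textbf{The critical constant}]\label{thm:main}
Assume \textbf{(K)}, \textbf{(L1)} and \textbf{(L2)}. Then $\alpha(L)=\min_{W\in\W}\beta(W)$ satisfies, for every $R>0$,
\[
\lim_{T\to\infty}\sup_{x\in\overline B_R}\Big|\frac1TV_T(x)-\alpha(L)\Big|=0,\qquad\lim_{\lambda\downarrow0}\sup_{x\in\overline B_R}|\lambda v_\lambda(x)-\alpha(L)|=0.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:stab} we may suppose that $L$ is of finite type. The first limit then follows from Propositions \ref{prop:up} and \ref{prop:low}. Since $L$ is bounded below, every pair on $[0,\infty)$ satisfies
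\begin{equation}\label{eq:abel}
\int_0^\infty e^{-\lambda t}L(\gamma,u)\,dt=\lambda\int_0^\infty e^{-\lambda T}\int_0^TL(\gamma,u)\,dt\,dT.
\end{equation}
The pairs of Proposition \ref{prop:up} do not depend on $T$. So both propositions can be inserted in \eqref{eq:abel}, and they give $|\lambda v_\lambda-\alpha(L)|\le C\eps+\lambda C_{R,\eps}$ on $\overline B_R$.
\end{proof}

\section{Hyperbolic systems: bounded remainders and correctors}\label{sec:hyp}

We now study the next term of the expansion under stronger assumptions.
\begin{itemize}
\item[\textbf{(H)}] $A$ has no eigenvalue on the imaginary axis, and its eigenvalues with positive real part are simple.
\item[\textbf{(G)}] $L(x,u)=\frac12|u|^2+g(x)$, where $g(x)=\sum_k\hat g_ke^{\ii\ip kx}$ is real, $k$ runs over a countable subset of $\R^d$, and $\sum_k(1+|k|)|\hat g_k|<\infty$.
\end{itemize}
Note that \textbf{(G)} implies \textbf{(L1)} and \textbf{(L2)}. Under \textbf{(H)}, the space $E^{cu}$ is a direct sum of invariant lines and planes $E_j$, one for each real eigenvalue or conjugate pair with real part $\mu_j>0$. The elements of $\W$ are the sums of some of the $E_j$. For $w\in E_j$, the norm $|e^{tA}w|$ is comparable with $e^{\mu_jt}|w|$. Let $P_j$ be the orthogonal projection onto $E_j$, and set
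\[
\delta(k)=\min\{|P_jk|:P_jk\ne0\}.
\]
Our arithmetic assumption is the following.
\begin{itemize}
\item[\textbf{(B)}] $\sum_k|\hat g_k|\log^+(1/\delta(k))<\infty$.
\end{itemize}

Fix $\mu>0$ smaller than the distance from the spectrum of $A$ to the imaginary axis. Let $G(t)=e^{tA}\pi$ for $t>0$ and $G(t)=-e^{tA}(I-\pi)$ for $t<0$, so that $\|G(t)\|\le Ce^{-\mu|t|}$. Any pair on $[0,\infty)$ with bounded energy on unit intervals can be written as
\begin{equation}\label{eq:split}
\gamma(t)=\eta(t)+e^{tA}w,\qquad\eta(t)=e^{tA}\pi\gamma(0)+\int_0^\infty G(t-s)Bu(s)\,ds.
\end{equation}
Here $(\eta,u)$ is a pair, $\eta$ is bounded, and $w=\sum_jw_j$ with $w_j\in E_j$.

\begin{lemma}\label{lem:lip}
Assume \textbf{(K)}, \textbf{(H)} and \textbf{(G)}, and let $R>0$.
\begin{itemize}
\item[($i$)] The functions $V_T$, $T\ge1$, and $v_\lambda$, $0<\lambda\le1$, are $C_R$-Lipschitz on $\overline B_R$.
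\item[($ii$)] For $T\ge1$ and $x\in\overline B_R$ there is an optimal pair for $V_T(x)$. If its control is extended by zero, then $|u|+|\eta|+|\dot\eta|\le C_R$ a.e.\ in \eqref{eq:split}.
\end{itemize}
\end{lemma}
\begin{proof}
Let $x,y\in\overline B_{R+1}$. Steering $y$ to $x$ in unit time, we get
\[
V_T(y)\le C_R+V_{T-1}(x),\qquad v_\lambda(y)\le C_R+e^{-\lambda}v_\lambda(x).
\]
Moreover, $V_{T-1}\le V_T+\|g\|_\infty$ and $\lambda|v_\lambda|\le\|g\|_\infty$. So any function $U$ in ($i$) has oscillation at most $C_R$ on $\overline B_{R+1}$.

Let $x\in\overline B_R$ and let $u$ be $\eps$-optimal for $U(x)$, with $\eps\le1$. For $|z|\le1$, start from $x+z$ and add $u^{-e^Az}$ to $u$ on $[0,1]$. The new trajectory joins the old one at time $1$. Expanding the square and using that $g$ is Lipschitz, we find a vector $\xi$, independent of $z$, such that
\[
-C_R\le U(x+z)-U(x)\le\eps+\ip\xi z+C|z|.
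\]
Taking a unit vector $z$ opposite to $\xi$ gives $|\xi|\le C_R$. Letting $\eps\to0$ proves ($i$).

Optimal pairs exist by the direct method. The first variation gives $u=-B^\star p$, where
\[
\dot p=-A^\star p-Dg(\gamma),\qquad p(T)=0.
\]
The cost of the fixed control $u$, as a function of the initial point, touches $V_T$ from above at $x$ and has gradient $p(0)$ there. Hence $|p(0)|\le C_R$ by ($i$). We estimate the component of $p$ in the stable space of $-A^\star$ forward from time $0$, and the component in the unstable space backward from time $T$. Since $Dg$ is bounded, this yields $|p|\le C_R$ on $[0,T]$. The bounds on $\eta$ and $\dot\eta$ follow from \eqref{eq:split}.
\end{proof}

The next lemma says that each frequency is switched off at a definite time, up to an error which involves no small divisors.

\begin{lemma}\label{lem:mode}
Assume \textbf{(H)}. Let $\eta:[0,\infty)\to\R^d$ be $M$-Lipschitz and let $w=\sum_jw_j\in E^{cu}$. For $k\in\R^d$ set
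\[
\sigma_k=\min_j\frac1{\mu_j}\log^+\frac1{|P_jk|\,|w_j|}\in[0,\infty].
\]
Then, for all $T\ge0$,
\[
\Big|\int_0^Te^{\ii\ip k{\eta(t)+e^{tA}w}}dt-\int_0^{T\wedge\sigma_k}e^{\ii\ip k{\eta(t)}}dt\Big|\le C_M(1+|k|).
\]
\end{lemma}
\begin{proof}
If $\sigma_k=\infty$, then $\ip k{e^{tA}w}\equiv0$ and there is nothing to prove. Otherwise, let $\Phi(t)=\max_j|P_jk||w_j|e^{\mu_jt}$. For $0\le t<\sigma_k$ we have
\[
|\ip k{e^{tA}w}|\le C\Phi(t)\le Ce^{-\mu(\sigma_k-t)},
\]
so these times contribute at most $C$ to the difference.

Next, let $y=\sum_jy_j\in E^{cu}$. The spectral projections are polynomials in $A$, hence $|y_j|_k\le C|y|_k$. If $y_j\ne0$, the vectors $Ay_j,\dots,A^dy_j$ span $E_j$. By homogeneity and compactness, $|y_j|_k\ge c|P_jk||y_j|$. Consequently,
\[
|e^{tA}w|_k\ge c\,\Phi(t)\ge ce^{\mu(t-\sigma_k)}\qquad\forall\,t\ge\sigma_k.
\]
By Lemma \ref{lem:osc}, the part of $[0,T]$ contained in $[\sigma_k+n,\sigma_k+n+1]$ contributes at most $C_M(1+|k|)e^{-\mu n/d}$. We conclude by summing over $n\ge0$.
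\end{proof}

\begin{theorem}[\textbf{Bounded remainders and correctors}]\label{thm:corr}
Assume \textbf{(K)}, \textbf{(H)}, \textbf{(G)} and \textbf{(B)}. Then, for all $R,T,\lambda>0$ and $x\in\overline B_R$,
\begin{equation}\label{eq:bounded}
|V_T(x)-\alpha(L)T|\le C_R,\qquad\Big|v_\lambda(x)-\frac{\alpha(L)}\lambda\Big|\le C_R.
\end{equation}
Every sequence $\lambda_n\downarrow0$ has a subsequence along which $v_{\lambda_n}-\alpha(L)/\lambda_n$ converges locally uniformly to a locally Lipschitz viscosity solution of
\[
\alpha(L)+H(x,D\chi(x))=0\qquad(x\in\R^d).
\]
\end{theorem}
\begin{proof}
\emph{Lower bounds.} We may take $T\ge1$. Write an optimal pair for $V_T(x)$ as in \eqref{eq:split}, and set
\[
t_j=\frac1{\mu_j}\log^+\frac1{|w_j|},\qquad W(t)=\bigoplus_{t_j\le t}E_j,\qquad\tau_k=\min\{t_j:P_jk\ne0\}.
\]
Then $k\perp W(t)$ exactly when $t<\tau_k$. Since $|\log^+(ab)-\log^+a|\le|\log b|$ and $|P_jk|\le|k|$,
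\[
|T\wedge\sigma_k-T\wedge\tau_k|\le C\Big(|k|+\log^+\frac1{\delta(k)}\Big).
\]
We apply Lemma \ref{lem:mode}, which is allowed by Lemma \ref{lem:lip}, and sum over $k$ using \textbf{(G)} and \textbf{(B)}. This gives
\[
V_T(x)\ge\int_0^TL_{W(t)}(\eta,u)\,dt-C_R.
\]
The interval $[0,T]$ splits into at most $d+1$ intervals on which $W(t)$ is constant. Moreover, $|\eta|\le C_R$ and $\W$ is finite. Lemma \ref{lem:close} with $\eps=0$ now yields $V_T(x)\ge\alpha(L)T-C_R$. The lower bound for $v_\lambda$ follows from \eqref{eq:abel}.

\emph{Upper bounds.} Let $\beta(W)=\alpha(L)$ and $0<\eps<1$. Take a $W$-confined pair with
\begin{equation}\label{eq:near}
\int_0^TL_W(\gamma,u)\,dt\le(\alpha(L)+\eps)T+C_\eps\qquad\forall\,T\ge0,
\end{equation}
and write it as in \eqref{eq:split}. Confinement forces $w\in W$, so \eqref{eq:near} also holds for $(\eta,u)$. The decay of $G$ and \eqref{eq:near} give
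\begin{equation}\label{eq:meansq}
\limsup_{S\to\infty}\frac1S\int_0^S|\eta|^2ds\le C\limsup_{S\to\infty}\frac1S\int_0^S|u|^2ds\le C,
\end{equation}
with $C$ independent of $\eps$.

Let $\xi$ be a standard Gaussian vector in $W$. If $k\not\perp W$, then $P_jk\ne0$ for some $E_j\subset W$. So the variance of $\ip k{e^{tA}\xi}$ is at least $c\,\delta(k)^2e^{2\mu t}$. By \textbf{(B)},
\[
\int_0^\infty\sup_y\big|\mathbb E\,g(y+e^{tA}\xi)-g_W(y)\big|\,dt\le\sum_{k\not\perp W}|\hat g_k|\int_0^\infty e^{-c\,\delta(k)^2e^{2\mu t}}dt\le C.
\]
For $s\ge0$, go from $x$ to $\eta(s)+\xi$ in unit time by \eqref{eq:steer}, and then follow the pair $t\mapsto(\eta(s+t)+e^{tA}\xi,\,u(s+t))$. The expected cost $\Psi_s(T)$ on $[0,T]$ satisfies
\[
\Psi_s(T)\le C\big(1+|x|^2+|\eta(s)|^2\big)+\int_s^{s+T}L_W(\eta,u)\,dt\qquad\forall\,T\ge0.
\]
We have $V_T(x)\le\Psi_s(T)$ and, by \eqref{eq:abel}, $v_\lambda(x)\le\lambda\int_0^\infty e^{-\lambda T}\Psi_s(T)\,dT$. We average these inequalities over $s\in[0,S]$. As $L_W+\ell\ge0$, \eqref{eq:near} implies
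\[
\frac1S\int_0^S\!\!\int_s^{s+T}\big(L_W(\eta,u)+\ell\big)\,dt\,ds\le\frac TS\Big((\alpha(L)+\ell+\eps)(S+T)+C_\eps\Big).
\]
We let $S\to\infty$, using \eqref{eq:meansq}, and then $\eps\to0$. It follows that both remainders are at most $C(1+|x|^2)$.

\emph{Correctors.} By dynamic programming, $\chi_\lambda=v_\lambda-\alpha(L)/\lambda$ is a viscosity solution of $\lambda\chi_\lambda+\alpha(L)+H(x,D\chi_\lambda)=0$. For $\lambda\le1$ these functions are locally equibounded by \eqref{eq:bounded} and locally equi-Lipschitz by Lemma \ref{lem:lip}. The last assertion follows from the Ascoli-Arzel\`a theorem and the stability of viscosity solutions.
\end{proof}

From now on, periodic means $2\pi\Z^d$-periodic.

\begin{corollary}
Let $B\ne0$. For Lebesgue almost every $A$, the conclusions of Theorem \ref{thm:corr} hold for every periodic $g$ satisfying \textbf{(G)}, and in particular for every periodic $g\in C^\infty(\R^d)$.
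\end{corollary}
\begin{proof}
Conditions \textbf{(K)} and \textbf{(H)} hold outside a proper algebraic set. Given $A$ satisfying \textbf{(H)}, pick unit vectors $\omega_j\in E_j$. By the Borel-Cantelli lemma, almost every orthogonal matrix $O$ satisfies $|\ip k{O\omega_j}|\ge c_O|k|^{-d}$ for all $j$ and all $k\in\Z^d\setminus\{0\}$. For the matrix $OAO^\star$ we then have $\delta(k)\ge c_O|k|^{-d}$, so that \textbf{(G)} implies \textbf{(B)}. Lebesgue measure is invariant under orthogonal conjugation, and Fubini's theorem completes the proof.
\end{proof}

\section{An explicit formula for planar saddles}\label{sec:saddle}

In this section $d=m=2$, $B=I$, and
\[
A=A_\theta=\begin{pmatrix}1&0\\2\theta&-1\end{pmatrix}\qquad(\theta\in\R).
\]
Conditions \textbf{(K)} and \textbf{(H)} hold. The unstable line is spanned by $\omega=(1,\theta)$, and $A\omega=\omega$. For $k\in\Z^2\setminus\{0\}$ we set
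\[
s_k=s_k(\theta)=\log^+\frac1{|k_1+\theta k_2|}\in[0,\infty].
\]
When $s_k$ is finite, it differs from $\log^+(1/\delta(k))$ by at most $\log|\omega|$. We consider $L=\frac12|u|^2+g(x)$ with
\begin{equation}\label{eq:g}
g(x)=\cos x_1-\sum_{k\ne0}c_k\cos\ip kx,\quad c_k\ge0,\quad\sum_kc_k\le1,\quad\sum_k|k|c_k<\infty.
\end{equation}

\begin{theorem}[\textbf{Expansion of the value function}]\label{thm:saddle}
Let $\theta\in\R$ and assume \eqref{eq:g}. Then, for all $T\ge1$ and $x\in\overline B_R$,
\begin{equation}\label{eq:formula}
\Big|V_T(x)+\sum_{k\ne0}c_k\,(T\wedge s_k)\Big|\le C_R.
\end{equation}
In particular,
\begin{equation}\label{eq:thomae}
\alpha(L)=-\sum_{k_1+\theta k_2=0}c_k.
\end{equation}
If $\theta$ is irrational and \textbf{(B)} fails, then $V_T-\alpha(L)T$ and $v_\lambda-\alpha(L)/\lambda$ tend to $-\infty$ locally uniformly, as $T\to\infty$ and $\lambda\downarrow0$.
\end{theorem}
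\begin{proof}
Put $F(T)=\sum_kc_k(T\wedge s_k)$. We first apply Lemma \ref{lem:mode} with $\eta=0$ and $w=\omega$. In this case $\sigma_k=s_k$, and $s_{(1,0)}=0$. So the pair $(e^t\omega,0)$ satisfies
\begin{equation}\label{eq:free}
\int_0^TL(e^t\omega,0)\,dt\le-F(T)+C\qquad\forall\,T\ge0.
\end{equation}
Together with Lemma \ref{lem:lip}($i$), this gives $V_T(x)\le-F(T)+C_R$.

Now write an optimal pair for $V_T(x)$ as in \eqref{eq:split}, with $w=a\omega$. Then
\[
\sigma_k=\log^+\frac1{|a|\,|\ip k\omega|}\le\sigma+s_k,\qquad\text{where }\sigma:=\sigma_{(1,0)}=\log^+\frac1{|a|}.
\]
By Lemmas \ref{lem:lip} and \ref{lem:mode},
\[
V_T(x)\ge\int_0^{T\wedge\sigma}\Big(\frac12u_1^2+\cos\eta_1\Big)dt-\sum_kc_k(T\wedge\sigma_k)-C_R.
\]
Since $u_1=\dot\eta_1-\eta_1$ and $\cos y\ge1-y^2/2$, we have
\begin{equation}\label{eq:cal}
\frac12u_1^2+\cos\eta_1\ge1-\eta_1\dot\eta_1.
\end{equation}
As $|\eta|\le C_R$, the integral is at least $T\wedge\sigma-C_R$. The sum is at most $T\wedge\sigma+F(T)$, because $\sum_kc_k\le1$. This proves \eqref{eq:formula}. Formula \eqref{eq:thomae} follows from Theorem \ref{thm:main} and dominated convergence.

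Finally, $\hat g_k=-(c_k+c_{-k})/2$ for $k\ne0,\pm(1,0)$. So, for irrational $\theta$, condition \textbf{(B)} is equivalent to $\sum_kc_ks_k<\infty$. If it fails, then $F(T)\to\infty$ while $\alpha(L)=0$. The last assertion follows from \eqref{eq:free}, \eqref{eq:abel} and Lemma \ref{lem:lip}($i$).
\end{proof}

\begin{remark}
Inequality \eqref{eq:cal} holds for every pair. Hence every bounded trajectory has mean cost at least $1-\sum_kc_k$. If $\sum_kc_k<1$, this number is positive, whereas $\alpha(L)\le0$. Thus the nonzero subspaces cannot be omitted from Theorem \ref{thm:main}.
\end{remark}

\begin{corollary}[\textbf{Sharp arithmetic condition}]
Let $\theta$ be irrational, with convergents $p_n/q_n$, and let $\nu>3$. For the system $(A_\theta,I)$, the bounds \eqref{eq:bounded} hold for every $L=\frac12|u|^2+g(x)$ with $g$ periodic and $\hat g_k=O(|k|^{-\nu})$ if and only if
\begin{equation}\label{eq:brjuno}
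\sum_n\frac{\log q_{n+1}}{q_n^\nu}<\infty.
\end{equation}
\end{corollary}
\begin{proof}
All these potentials satisfy \textbf{(G)}. We apply Theorem \ref{thm:corr}, and Theorem \ref{thm:saddle} with $c_k$ a small multiple of $|k|^{-\nu}$. They show that the stated property is equivalent to $\sum_{k\ne0}|k|^{-\nu}s_k<\infty$.

The terms with $k_2=0$ or $|k_1+\theta k_2|\ge1/(2|k_2|)$ have $s_k\le\log(2|k|)$, so their sum is finite. By Legendre's theorem, every other $k$ is an integer multiple of some $(-p_n,q_n)$. Moreover, $1/(2q_{n+1})<|q_n\theta-p_n|<1/q_{n+1}$; see \cite{Kh} for both facts. So, for large $n$, the nonzero multiples of $(-p_n,q_n)$ contribute an amount comparable with $q_n^{-\nu}\log q_{n+1}$. Hence the series converges exactly when \eqref{eq:brjuno} holds.
\end{proof}

We end by showing that the limit in Theorem \ref{thm:main} need not be continuous in $A$, and that no general rate of convergence holds, even for analytic potentials.

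\begin{corollary}
Assume \eqref{eq:g} with $c_k>0$ for all $k\ne0$, for instance with $c_k$ a small multiple of $e^{-|k|}$.
\begin{itemize}
\item[($i$)] $\alpha(L)=0$ for every irrational $\theta$, and $\alpha(L)<0$ for every rational $\theta$.
\item[($ii$)] If $\rho:[1,\infty)\to[1,\infty)$ satisfies $\rho(T)/T\to0$, then for a residual set of $\theta$
\[
\liminf_{T\to\infty}\frac{V_T(0)-\alpha(L)T}{\rho(T)}=-\infty.
\]
\end{itemize}
\end{corollary}
\begin{proof}
Assertion ($i$) follows from \eqref{eq:thomae}. For ($ii$), let $U_n$ be the set of $\theta$ for which there exist $k\ne0$ and $T\ge n$ with $s_k(\theta)>T$ and $c_kT>n\rho(T)$. This set is open and contains $\mathbb Q$. So the irrational numbers in $\bigcap_nU_n$ form a residual set. For each of them $\alpha(L)=0$, and \eqref{eq:formula} provides times $T_n\ge n$ such that $V_{T_n}(0)\le-n\rho(T_n)+C$.
\end{proof}

\end{document}
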